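\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\totvar}{|\Delta|}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A short proof of the parametric error bounds for convex approximations of two-stage mixed-integer recourse models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two convex approximations of two-stage mixed-integer recourse models: the shifted LP-relaxation approximation and the $\alpha$-approximation. Van Beesten and Romeijnders showed that their errors are at most a constant times the expected $\ell_1$-norm of the second-stage cost vector times the total variation of the density of the right-hand side. We give a short proof of this theorem that takes nothing from optimization theory beyond linear programming. The error is controlled by differences between a bounded function and its translates, so one elementary inequality bounds its expectation. The proof treats both approximations at once and yields one explicit constant for both.
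\end{abstract}

\section{Introduction}\label{sec:intro}

In a two-stage mixed-integer recourse (MIR) model, a decision is taken before the data are known and is corrected afterwards by actions that are partly discrete. The expected cost of the correction is usually not convex in the first decision. A practical remedy is to replace it by a \emph{convex approximation}, and to justify the replacement by an \emph{error bound}.

The models in question read
\begin{equation}\label{eq:model}
\min_{x\in X}\{c^\top x+Q(x)\},\qquad Q(x):=\E\big[v^q(h-Tx)\big],
\end{equation}
where $X\subseteq\R^{n_1}$, the triple $(q,T,h)$ is random, and
\[
v^q(s):=\min_{y\in Y}\{q^\top y\mid Wy=s\},\qquad s\in\R^m,
\]
with $Y:=\Z_+^{n_2}\times\R_+^{\bar n_2}$. We put $n:=n_2+\bar n_2$ and write $\Xi^q$ for the range of $q$.

Early error bounds concern simple integer recourse \cite{KSV} and totally unimodular recourse \cite{RVK}. For general MIR models, Romeijnders et al.\ \cite{RSVK} bound the error of the shifted LP-relaxation approximation, and van der Laan and Romeijnders \cite{LR} that of the $\alpha$-approximation. Their constants depend on $q$ in an unspecified way. Van Beesten and Romeijnders \cite{BR} showed that the constants can be taken proportional to $\E[\|q\|_1]$. To our knowledge theirs is the only proof of this result, and it builds on much of the theory in \cite{RSVK}. The recent bounds of Kryeziu \cite{Kry} rest on a different condition, namely that the error averages to zero along coordinate slices of a box, and they contain an extra term when this fails.

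Our contribution is a short, self-contained proof of the main theorem of \cite{BR}. It rests on two observations. First, the Gomory relaxations of all bases can be solved over one bounded set, which depends neither on the basis nor on $q$. Comparing two bases then takes one line. Second, both the oscillating part of the error and the region where periodicity fails can be described by differences $\varphi(s)-\varphi(s+u)$ with $\varphi$ and $u$ bounded. The expectation of such a difference is easy to estimate.

We work under the hypotheses of \cite{BR}.

\begin{assumption}\label{ass}
The data satisfy the following conditions.
\begin{enumerate}[(a)]
\item The value $v^q(s)$ is finite for all $q\in\Xi^q$ and $s\in\R^m$.
\item Both $\E[\|q\|_1]$ and $\E[\|h\|_1]$ are finite.
\item The vector $h$ has a density $f$ and is independent of $(q,T)$.
\item All entries of $W$ are integers.
\end{enumerate}
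\end{assumption}

No moment condition is placed on $T$. We therefore read the difference between $Q(x)$ and an approximation as the expected difference of their integrands. We will see that this expectation always exists, and it is the ordinary difference whenever $Q(x)$ is finite.

Section~\ref{sec:problem} defines the approximations and compares our route with the existing one. Section~\ref{sec:gap} contains the deterministic part of the proof and Section~\ref{sec:bounds} the probabilistic part. Section~\ref{sec:conclusion} closes with some remarks.

\section{Problem definition}\label{sec:problem}

\subsection{Convex approximations}\label{subsec:approx}

By Assumption~\ref{ass}(a), $W$ has rank $m$. Let $B^k$, $k\in K$, be its finitely many basis matrices. With each we associate a cone, a dual solution and a vector of reduced costs:
\[
\Lambda^k:=B^k\R^m_+,\qquad (\lambda_k^q)^\top:=q_{B^k}^\top(B^k)^{-1},\qquad \bar q_k:=q-W^\top\lambda^q_k .
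\]
The basic components of $\bar q_k$ vanish, and $\bar q_k=R_kq$ for a matrix $R_k$ that does not depend on $q$. The dual feasible bases form the set $K^q:=\{k\in K\mid\bar q_k\ge0\}$.

Let $q\in\Xi^q$, and let $v^q_\LP(s)$ be the value of the LP-relaxation of $v^q(s)$. This LP is feasible. It is also bounded, since an improving ray could be chosen integer and would give $v^q(0)=-\infty$. So it has a basis that is both primal and dual feasible, and LP duality gives
\begin{equation}\label{eq:LP}
\bigcup_{k\in K^q}\Lambda^k=\R^m,\qquad
v^q_\LP(s)=\max_{l\in K^q}(\lambda^q_l)^\top s=(\lambda^q_k)^\top s\quad\text{for }k\in K^q,\ s\in\Lambda^k.
\end{equation}
We call $\psi^q:=v^q-v^q_\LP\ge0$ the \emph{integrality gap}.

For $k\in K^q$, the \emph{Gomory relaxation} replaces $Y$ by the set $Y^k$ in which the basic variables may have either sign. Its value is $(\lambda^q_k)^\top s+\psi^q_k(s)$, where
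\begin{equation}\label{eq:psi}
\psi^q_k(s):=\inf_{y\in Y^k}\{\bar q_k^\top y\mid Wy=s\}.
\end{equation}
Adding $\ell\in\Z^m$ to the basic variables shows that $\psi^q_k$ is $B^k$-periodic, that is, $\psi^q_k(s+B^k\ell)=\psi^q_k(s)$. Let $p$ be the least common multiple of the numbers $|\det B^k|$, $k\in K$. By Cramer's rule each $p(B^k)^{-1}$ is an integer matrix, so each $\psi^q_k$ has period $p$ in every coordinate. Let $\Gamma^q_k$ be its mean value, which is its average over any translate of $[0,p]^m$.

\begin{definition}[\cite{BR,LR,RSVK}]\label{def:approx}
Let $\alpha\in\R^m$, and put
\begin{align*}
\hat v^q(s)&:=\max_{k\in K^q}\big\{(\lambda^q_k)^\top s+\Gamma^q_k\big\},\\
\tilde v^q_\alpha(h,Tx)&:=\max_{k\in K^q}\big\{(\lambda^q_k)^\top(h-Tx)+\psi^q_k(h-\alpha)\big\}.
\end{align*}
The \emph{shifted LP-relaxation approximation} of $Q$ is $\hat Q(x):=\E[\hat v^q(h-Tx)]$, and the \emph{$\alpha$-approximation} is $\tilde Q_\alpha(x):=\E[\tilde v^q_\alpha(h,Tx)]$.
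\end{definition}

In \cite{BR}, $\psi^q_k$ is introduced as a $B^k$-periodic function that agrees with $\psi^q$ deep inside $\Lambda^k$. There is at most one such function, because adding a suitable $B^k\ell$ moves any point arbitrarily deep into the cone. Lemma~\ref{lem:deep}(i) below confirms that it is \eqref{eq:psi}.

\subsection{Error bounds}\label{subsec:existing}

We wish to bound $\|Q-\hat Q\|_\infty$ and $\|Q-\tilde Q_\alpha\|_\infty$, the suprema being over $x\in\R^{n_1}$, in terms of the following quantity.

\begin{definition}\label{def:TV}
The \emph{total variation} $\totvar g$ of $g:\R\to\R$ is the supremum of $\sum_j|g(z_{j+1})-g(z_j)|$ over finite increasing sequences $(z_j)$. A density $f$ on $\R^m$ belongs to $\mathcal H^m$ if all its one-dimensional conditional densities $f_i(\cdot|t_{-i})$ have finite total variation. In that case we write
\[
V(f):=\sum_{i=1}^m\E\big[\totvar f_i(\cdot|h_{-i})\big].
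\]
\end{definition}

The proof in \cite{BR} starts from the asymptotic periodicity theorem \cite[Theorem~2.9]{RSVK}. It estimates $\Gamma^q_l-\Gamma^q_k$ for each pair of bases and intersects the resulting shifted cones, to find regions on which the error is periodic \cite[Lemmas~3--5]{BR}. The size of the error is bounded using the proximity theorem of Cook et al.\ \cite{CGST}. Its expectation is bounded using two more results from \cite{RSVK}: Theorem~4.13, for integrals of zero-mean periodic functions over the shifted cones, and inequality (5.4), for the probability of the remaining set. The $\alpha$-approximation is left to an analogous argument.

We keep the idea of working on shifted cones, which comes from \cite{RSVK}, and the idea of choosing the shifts independently of $q$, which comes from \cite{BR}. We use none of the results just listed. Lemmas~\ref{lem:common}--\ref{lem:uniform} prove what we need about the value function. The two probabilistic results are replaced by the translation inequality of Lemma~\ref{lem:shift}.

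\section{Properties of the integrality gap}\label{sec:gap}

Throughout this section $q\in\Xi^q$ is fixed, and we drop the superscript $q$ from $v$, $v_\LP$, $\lambda_k$, $\psi$ and $\psi_k$.

\subsection{Asymptotic periodicity}\label{subsec:periodic}

It is classical that the nonbasic variables of a Gomory relaxation can be reduced modulo the determinant of the basis \cite{Gom,RSVK}. We reduce \emph{all} variables modulo the common multiple $p$, which makes the feasible set the same for every basis. Define
\[
F(t):=\{y\in Y\cap[0,p]^n\mid t-Wy\in p\Z^m\},\qquad t\in\R^m.
\]
Residue classes of the right-hand side with respect to a single modulus are also used, for other purposes, in \cite{ER,Lig}.

\begin{lemma}\label{lem:common}
For all $k\in K^q$ and $t\in\R^m$, we have $\psi_k(t)=\min_{y\in F(t)}\bar q_k^\top y$.
\end{lemma}

\begin{proof}
Take any $y\in Y^k$ with $Wy=t$; one exists by Assumption~\ref{ass}(a). Replace each component by its remainder modulo $p$ in $[0,p)$. As $W$ is integer, the new vector lies in $F(t)$. The value $\bar q_k^\top y$ does not increase, because the nonbasic components do not increase, and $\bar q_k\ge0$ vanishes on the basic ones.

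Conversely, given $y\in F(t)$, add the integer vector $(B^k)^{-1}(t-Wy)$ to its basic components. This gives $y'\in Y^k$ with $Wy'=t$ and $\bar q_k^\top y'=\bar q_k^\top y$. The minimum is attained since $F(t)$ is nonempty and compact.
\end{proof}

For each $k\in K$ we now fix a vector $\sigma^k$, not depending on $q$, such that
\begin{equation}\label{eq:sigma}
\sigma^k+u-Wy\in\Lambda^k\qquad\text{for all }u\in[0,p]^m,\ y\in[0,p]^n.
\end{equation}
One choice is $\sigma^k=B^k(d_k,\dots,d_k)^\top$, where $d_k$ is the maximum of $\|(B^k)^{-1}(u-Wy)\|_\infty$ over these $u$ and $y$. Note that $\sigma^k+\Lambda^k\subseteq\Lambda^k$.

Part (i) of the next lemma is Gomory's asymptotic theorem \cite{Gom} in the mixed-integer form of \cite{RSVK}. Part (ii) will identify the maximizing basis in both approximations.

\begin{lemma}\label{lem:deep}
Let $k\in K^q$ and $s\in\sigma^k+[0,p]^m+\Lambda^k$. Then
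\begin{enumerate}[(i)]
\item $\psi(s)=\psi_k(s)$;
\item $\lambda_l^\top s+\psi_l(t)\le\lambda_k^\top s+\psi_k(t)$ for all $l\in K^q$ and $t\in\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\in\R^m$, and choose $y\in F(t)$ with $\bar q_k^\top y=\psi_k(t)$. By \eqref{eq:sigma}, both $s$ and $s-Wy$ lie in $\Lambda^k$. Hence Lemma~\ref{lem:common} and \eqref{eq:LP} give
\[
\lambda_l^\top s+\psi_l(t)\le q^\top y+\lambda_l^\top(s-Wy)\le q^\top y+\lambda_k^\top(s-Wy)=\lambda_k^\top s+\psi_k(t),
\]
which is (ii). Now take $t=s$. The vector $y'$ from the proof of Lemma~\ref{lem:common} is optimal for the Gomory relaxation, and it lies in $Y$ because $(B^k)^{-1}(s-Wy)\ge0$. So $v(s)=\lambda_k^\top s+\psi_k(s)=v_\LP(s)+\psi_k(s)$.
\end{proof}

\subsection{Uniform upper bound}\label{subsec:uniform}

The integrality gap is known to be at most a multiple of $\|q\|_1$ \cite{CGST}. Under complete recourse this follows by moving $s$ into a shifted cone and paying for the way back. For each $k\in K$, use Assumption~\ref{ass}(a) to fix $y^k\in Y$ with $Wy^k=-\sigma^k$. Put
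\[
\gamma:=\max_{k\in K}\big(p+\|y^k\|_\infty\big)\|R_k\|_1,
\]
where $\|R_k\|_1$ is the operator norm induced by the $\ell_1$-norm. These choices do not involve $q$.

\begin{lemma}\label{lem:uniform}
The functions $\psi$ and $\psi_k$, $k\in K^q$, take their values in $[0,\gamma\|q\|_1]$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:common} gives $0\le\psi_k\le p\|\bar q_k\|_1\le\gamma\|q\|_1$. Given $s$, choose $k\in K^q$ with $s\in\Lambda^k$. Adding $y^k$ to a solution for $s+\sigma^k$ yields a solution for $s$. So by Lemma~\ref{lem:deep}(i),
\[
v(s)\le v(s+\sigma^k)+q^\top y^k=\lambda_k^\top s+\psi_k(s+\sigma^k)+\bar q_k^\top y^k .
\]
Therefore $0\le\psi(s)\le(p+\|y^k\|_\infty)\|\bar q_k\|_1\le\gamma\|q\|_1$.
\end{proof}

\section{Parametric error bounds}\label{sec:bounds}

The density enters only through the standard translation estimate for functions of bounded variation (see, e.g., \cite[Chapter~3]{AFP}). We include its proof.

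\begin{lemma}\label{lem:shift}
Let $f\in\mathcal H^m$, let $\varphi:\R^m\to[0,M]$ be measurable, and let $u\in\R^m$. Then
\[
\big|\E[\varphi(h)-\varphi(h+u)]\big|\le\tfrac12M\,\|u\|_\infty V(f).
\]
\end{lemma}

\begin{proof}
For $g:\R\to\R$ of finite total variation and $a>0$,
\[
\int_\R|g(z\pm a)-g(z)|\,dz=\int_0^a\sum_{j\in\Z}\big|g(z+(j+1)a)-g(z+ja)\big|\,dz\le a\,\totvar g .
\]
Apply this to $g=f_i(\cdot|t_{-i})$ and integrate against the density of $h_{-i}$. It follows that shifting the $i$th argument of $f$ by $u_i$ changes $f$ by at most $|u_i|\,\E[\totvar f_i(\cdot|h_{-i})]$ in $L^1$. Shifting one coordinate at a time, we get $\int|f(t)-f(t-u)|\,dt\le\|u\|_\infty V(f)$. Finally,
\[
\E[\varphi(h)-\varphi(h+u)]=\int\big(\varphi(t)-\tfrac12M\big)\big(f(t)-f(t-u)\big)\,dt,
\]
and $|\varphi-\frac12M|\le\frac12M$.
\end{proof}

We can now prove the theorem of van Beesten and Romeijnders \cite[Theorem~2]{BR}.

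\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and put $C:=\frac12\gamma\big(p+\sum_{k\in K}\|\sigma^k\|_\infty\big)$. Then for all $f\in\mathcal H^m$ and $\alpha\in\R^m$,
\[
\max\big\{\|Q-\hat Q\|_\infty,\ \|Q-\tilde Q_\alpha\|_\infty\big\}\le C\cdot\E\big[\|q\|_1\big]\sum_{i=1}^m\E\big[\totvar f_i(\cdot|h_{-i})\big].
\]
\end{theorem}

\begin{proof}
Fix $x$ and a realization of $(q,T)$. Drop the superscript $q$ as before, and put $M:=\gamma\|q\|_1$. For a probability measure $\mu$ on $[0,p]^m$, let
\begin{equation}\label{eq:vmu}
v_\mu(s):=\max_{k\in K^q}\Big\{\lambda_k^\top s+\int\psi_k(s+u)\,d\mu(u)\Big\}.
\end{equation}
By periodicity, this covers both approximations. If $\mu$ is uniform, then $v_\mu=\hat v^q$. If $\mu$ is the point mass at the remainder of $Tx-\alpha$ modulo $p\Z^m$, then $v_\mu(h-Tx)=\tilde v^q_\alpha(h,Tx)$. In neither case does $\mu$ depend on $h$.

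Since $v=v_\LP+\psi$, we can write
\begin{equation}\label{eq:split}
v(s)-v_\mu(s)=\int\big(\psi(s)-\psi(s+u)\big)\,d\mu(u)+r(s),
\end{equation}
where
\[
r(s):=\int\psi(s+u)\,d\mu(u)-\big(v_\mu(s)-v_\LP(s)\big).
\]
By Lemma~\ref{lem:uniform} and \eqref{eq:LP}, $r(s)$ is the difference of two numbers in $[0,M]$, so $|r|\le M$. Suppose that $s\in\sigma^k+\Lambda^k$ with $k\in K^q$. Taking $t=s+u$ in Lemma~\ref{lem:deep}(ii) and integrating shows that $k$ attains the maximum in \eqref{eq:vmu}. Thus $v_\mu(s)-v_\LP(s)=\int\psi_k(s+u)\,d\mu(u)$, and Lemma~\ref{lem:deep}(i) at the points $s+u$ gives $r(s)=0$. Consequently,
\begin{equation}\label{eq:rest}
|r(s)|\le M\sum_{k\in K^q}\big(\ind_{\Lambda^k}(s)-\ind_{\Lambda^k}(s-\sigma^k)\big),\qquad s\in\R^m.
\end{equation}
Indeed, every summand is nonnegative because $\sigma^k+\Lambda^k\subseteq\Lambda^k$. By \eqref{eq:LP} one of the cones contains $s$, and if $r(s)\ne0$ its summand equals $1$.

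Now put $s=h-Tx$ and take expectations over $h$. Apply Lemma~\ref{lem:shift} to $\psi(\cdot-Tx)$ in \eqref{eq:split}, for each $u$, and to the functions $\ind_{\Lambda^k}(\cdot-Tx)$ in \eqref{eq:rest}. This gives
\[
\big|\E^h[v(h-Tx)-v_\mu(h-Tx)]\big|\le\tfrac12M\Big(p+\sum_{k\in K}\|\sigma^k\|_\infty\Big)V(f)=C\,\|q\|_1V(f).
\]
Both $v$ and $v_\mu$ lie between $v_\LP$ and $v_\LP+\gamma\|q\|_1$, so both approximation errors are integrable in $(q,T,h)$.\footnote{All functions involved are Borel, jointly in $q$ and the right-hand side. The minimum in Lemma~\ref{lem:common} is lower semicontinuous in $(q,t)$, the sets $\{q\mid R_kq\ge0\}$ are closed, and $v^q(s)$ is the limit as $j\to\infty$ of the lower semicontinuous functions obtained by restricting $y$ to $[0,j]^n$.} Since $h$ is independent of $(q,T)$, averaging the last inequality over $(q,T)$ gives the stated bound at every $x$.
\end{proof}

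The constant $C$ depends only on $W$ and on which variables are integer. In particular it does not depend on $\alpha$ or on the distribution of $(q,T,h)$. Taking $q$ deterministic therefore gives \cite[Theorem~1]{BR} as well. Dual degeneracy needs no special treatment, since the cones $\Lambda^k$, $k\in K^q$, were allowed to overlap.

\section{Conclusion}\label{sec:conclusion}

We have derived the parametric error bounds of \cite{BR} from LP duality, reduction modulo $p$, and one translation inequality. On the shifted cones, both approximations replace the integrality gap by an average of its translates. The rest of the space is covered by the differences between the cones and their translates. For this reason no periodic function ever has to be integrated over a cone.

The proof also shows which property of $h$ matters: its distribution should change little under bounded shifts. Let $\rho:=\max\{p,\max_{k\in K}\|\sigma^k\|_\infty\}$, and let $\delta$ be the supremum of $|\Prob\{h\in A\}-\Prob\{h+u\in A\}|$ over Borel sets $A$ and $\|u\|_\infty\le\rho$. For any $h$ independent of $(q,T)$, \eqref{eq:split} and \eqref{eq:rest} bound both errors by $\gamma(1+|K|)\,\E[\|q\|_1]\,\delta$, whether or not $f\in\mathcal H^m$. We have not tried to make the constants small, and both $p$ and $|K|$ can be very large. Sharper constants for structured recourse matrices are a natural topic for further work.

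\end{document}
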